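# Can Fewer Neighbors Tell More? Detecting and Balancing Label Noise at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a gap between two label noise rates can be detected, and then removed, without ground truth labels. Liu and Wang showed that population agreement probabilities reveal the noisier class when every instance shares its true label with its two nearest neighbors. We allow neighbors to disagree, with a probability that depends on their distance. For features with bounded density, we find the minimax detection threshold up to constants, jointly in the sample size, the noise level, the cluster scale and the irreducible disagreement. When disagreement at distance $t$ is of order $t^\beta$ in dimension $d>2\beta$, the threshold is $N^{-2\beta/(2\beta+d)}$. We prove that nearest-neighbor agreements and anchor sets both have worst-case bias at least $N^{-\beta/d-o(1)}$. Our estimator recovers both noise rates, even at sample sizes where no classifier can be guaranteed to beat chance. It leads to a one-step balancing procedure and extends to multi-class transition matrices.

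## 1 Introduction

Liu and Wang [1] proposed adding noise to the cleaner class until both classes are equally noisy. Their method rests on a detection theorem [1, Theorem 9]. Suppose the noisy labels are balanced and every instance has the same true label as its two nearest neighbors (2-NN clusterability). Then the difference of two agreement probabilities has the sign of the gap between the noise rates.

That theorem concerns exact probabilities, and its hypothesis fails near class boundaries. This paper asks what a finite, imperfectly clustered sample can reveal. Three observations guide the answer.

**Observation I: Only two of the three labels need to share a class.** It is enough for the third true label to be correlated with the other two (Theorem 3). The third instance can therefore be far away.

**Observation II: The closest pairs are much closer than typical neighbors.** Among $N$ points in dimension $d$, a typical nearest neighbor is at distance $N^{-1/d}$, while the closest pair is at distance $N^{-2/d}$. Keeping only unusually close pairs removes most violations of clusterability.

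**Observation III: A measured gap can be closed in one step.** Once the size of the gap is known, the flipping probability has a closed form and no search is needed (Theorem 7).

We contribute the following.

- Our main result is the minimax rate for detecting the noisier class and estimating both noise rates under soft clusterability (Theorems 4 and 5). Not knowing the clusterability parameters or the noise level costs at most a $\log\log N$ factor in sample size.
- We prove that for $d>2\beta$, 2-NN agreements and anchor sets miss this rate by a power of $N$ (Proposition 6).
- We carry the rate through to balancing and learning (Theorem 7), and to multi-class transition matrices (Theorem 8).

Proofs are collected in the Appendix.

### 1.1 Related work

Loss correction [4] needs the noise rates. They are usually estimated from anchor points or nearly pure sets [5, 6, 7]. De Juan et al. [8] recently gave finite-sample bounds for this approach, with a bias term governed by the impurity of the selected set.

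The work closest to ours uses agreements. Zhu, Song and Liu [2] identify the transition matrix from third-order consensus probabilities under 2-NN clusterability, and note that violations of that condition bias the output. Liu, Cheng and Zhang [3] show that three i.i.d. noisy labels are necessary and sufficient for identification at one instance. We also use three labels, but they need not come from one class. To our knowledge, no minimax rate was known under soft clusterability.

We borrow several ideas. Identification from two measurements and a correlated third variable goes back to Hui and Walter [9]; see also Hu [10]. Theorem 3 is a form of that principle with an exact remainder. Close pairs are a known tool for estimating a constant variance in random-design regression [11–14]. The exponent $2\beta/(2\beta+d)$ appears there with $\beta$ equal to twice the Hölder exponent, and our lower bound uses a support with gaps as in [12]. Our problem needs a third moment, a second spatial scale and a lower bound built from binary labels. Our adaptive rule follows Goldenshluger and Lepski [15]. Kong and Valiant [16] showed in linear models that the noise level can be estimated before prediction is possible.

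## 2 Preliminaries

Let $X\in[0,1]^d$ and $Y\in\{-1,+1\}$. We observe $N$ independent copies of $(X,\tilde Y)$. Given $Y$, the noisy label $\tilde Y$ is independent of $X$, and
$$e_+=\mathbb P(\tilde Y=-1\mid Y=+1)<\tfrac12,\qquad e_-=\mathbb P(\tilde Y=+1\mid Y=-1)<\tfrac12 .$$
Define the *gap*, the *informativeness* and the *effective sample size* by
$$b=e_--e_+,\qquad \rho=1-e_+-e_-,\qquad n=N\rho^2 .$$
Then $\mathbb E[\tilde Y\mid X,Y]=b+\rho Y$ and $|b|<\rho$.

**Clusterability.** Let $(X',Y')$ be an independent copy of $(X,Y)$, and put
$$\alpha(t)=\mathbb P(Y\ne Y'\mid \|X-X'\|_\infty\le t).$$
Fix $\beta>0$, $\Lambda>1$ and $\pi\in(0,1/2)$.

**Definition 1 (Soft clusterability).** Let $\alpha_0\in[0,1]$ and $r\in(0,1]$. A problem is *admissible* if $X$ has a density bounded by $\Lambda$, each class has probability at least $\pi$, and
$$\alpha(t)\le\bar\alpha(t):=\alpha_0+(t/r)^\beta\quad\text{for all }t>0 .$$

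Here $r$ is the scale of the clusters, and $\alpha_0$ allows the classes to overlap. For example, if the classes are separated by a boundary whose $t$-neighborhood has volume $O(t)$, we can take $\alpha_0=0$ and $\beta=1$. The density need not be smooth or bounded below.

**Notations.** Write $e=(e_+,e_-)$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(d,\beta,\Lambda,\pi)$ unless stated otherwise. They never depend on $N,\rho,r$ or $\alpha_0$. Our rate is
$$\psi(n)=\min\Big\{1,\ \alpha_0+n^{-1/2}+J^{-\beta/(2\beta+d)}\Big\},\qquad J=\min\{n^2r^d,\ n^3r^{2d}\},\tag{1}$$
with $\psi(0)=1$. It is nonincreasing, and $\psi(n/4)\le8\psi(n)$.

## 3 One clustered pair identifies the cleaner class

Select three distinct instances by any rule that uses only the features. Their true labels $Y_1,Y_2,Y_3$ may have any joint law. Given the true labels, the noisy labels are independent.

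**Definition 2 (Agreement covariances).**
$$\mathrm{PC}=\mathrm{Cov}\big(1\{\tilde Y_1=\tilde Y_2=+1\},\,1\{\tilde Y_3=+1\}\big),$$
$$\mathrm{NC}=\mathrm{Cov}\big(1\{\tilde Y_1=\tilde Y_2=-1\},\,1\{\tilde Y_3=-1\}\big).$$

**Theorem 3.** Without any clusterability assumption,
$$\mathrm{PC}+\mathrm{NC}=\tfrac{\rho^2}{4}\mathrm{Cov}(Y_1+Y_2,Y_3),$$
$$\mathrm{PC}-\mathrm{NC}=b\,(\mathrm{PC}+\mathrm{NC})+\tfrac{\rho^3}{4}\mathrm{Cov}(Y_1Y_2,Y_3).$$
In particular, if $Y_1=Y_2$ and $\mathrm{Cov}(Y_1,Y_3)\neq0$, then
$$e_--e_+=\frac{\mathrm{PC}-\mathrm{NC}}{\mathrm{PC}+\mathrm{NC}},\qquad \rho^2=\mathbb E[(\tilde Y_1-b)(\tilde Y_2-b)].\tag{2}$$

The detection theorem of [1] is the case $Y_1=Y_2=Y_3$ and $\mathbb E\tilde Y=0$. Their statistic then equals
$$2(\mathrm{PC}-\mathrm{NC})=4(\tfrac12-e_+)(\tfrac12-e_-)(e_--e_+).$$
(Their statement prints the constant 2, while their appendix calculation gives 4.) Theorem 3 also avoids resampling to force $\mathbb E\tilde Y=0$. This matters because resampling by noisy label generally changes $e_+$ and $e_-$.

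## 4 Closest pairs attain the optimal rate

### 4.1 Our solution: Pair+

A *design* is a pair $u=(h,H)$ of dyadic side lengths with $h\le H\le1$.

- **Step 1.** Form all ordered triples of distinct instances that lie in one dyadic cube of side $H$, with the first two in one dyadic cube of side $h$.
- **Step 2.** Evaluate (2) under the empirical law of these triples. This gives $\hat b$, and then $\hat\rho$, with a negative value of $\hat\rho^2$ replaced by zero.
- **Step 3.** Return $\hat e_\pm=(1-\hat\rho\mp\hat b)/2$, clipped to $[0,\frac12]$.

Undefined quantities are set to zero. The computation needs only the label counts in the occupied cubes.

**Theorem 4 (Upper bound).** The following hold for every admissible problem.

(a) Given the parameters of Definition 1 and a number $\rho_0$ with $\rho\in[\rho_0/2,\rho_0]$, there is an estimator such that, with probability at least $0.9$,
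$$\|\hat e-e\|_\infty\le C\rho\,\psi(N\rho^2).$$

(b) Given only $(d,\Lambda,\pi)$ and $\delta\in(0,1)$, there is an estimator such that, with probability at least $1-\delta$,
$$\|\hat e-e\|_\infty\le C\rho\,\psi(\lfloor N/\lambda\rfloor\rho^2).$$
Here $\lambda$ is the smallest odd integer at least $4\log\big((1+2\log_2N)^2/\delta\big)$.

The sign of $\hat e_--\hat e_+$ is therefore correct whenever $|b|$ exceeds twice the bound. The next result shows that even the sign cannot be found at a smaller order.

**Theorem 5 (Lower bound).** There are $c,r_0>0$ such that the following holds for all $N\ge1$, $r\le r_0$, $\alpha_0\in[0,1]$ and $\rho\in(0,\frac12]$. Every procedure that guesses the sign of $b$ errs with probability at least $1/3$ on some admissible problem with informativeness $\rho$ and
$$|b|\ge c\rho\,\psi(N\rho^2).$$

For $r\le r_0$, the minimax rate of both detection and estimation is thus $\rho\,\psi(N\rho^2)$, on every range $\rho\in[\rho_0/2,\rho_0]$ with $\rho_0\le 1$. Equivalently, for $C\alpha_0\le\varepsilon\le c$, the sample size needed to detect all gaps $|b|\ge\varepsilon\rho$ is
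$$N\asymp\frac1{\rho^2}\max\Big\{\varepsilon^{-2},\ \ r^{-d/2}\varepsilon^{-\frac{2\beta+d}{2\beta}},\ \ r^{-2d/3}\varepsilon^{-\frac{2\beta+d}{3\beta}}\Big\}.$$
The three terms are the costs of collecting enough labels, enough close pairs, and enough close pairs with a third instance in the same cluster.

In particular, if $\alpha_0=0$, the relative error vanishes once $n\gg r^{-2d/3}$. By contrast, every learner has worst-case classification error at least $\frac12-C\sqrt{nr^d}$ (end of Appendix A.3). In the window $r^{-2d/3}\ll n\ll r^{-d}$, the noise rates can be learned although the labels cannot.

### 4.2 How far from optimal are the earlier approaches?

Let $\tau_N$ be the joint law of the noisy labels of a random sample point and its two Euclidean nearest neighbors. Let $\tau^0$ be this law under exact clusterability, equal class probabilities and $e_+=e_-=0.3$.

**Proposition 6.** Fix $\beta<d/2$, $r\le r_0$ and $\alpha_0=0$, and consider admissible problems with $\rho\in[0.4,0.5]$.

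(a) For every $\eta>0$ there is $c_\eta>0$ such that, for all large $N$, some problem has $b\ge c_\eta N^{-\beta/d}$ and $\|\tau_N-\tau^0\|_\infty\le\eta b$.

(b) For every rule that selects from the sample a set $\hat S$ of positive probability, some problem has
$$\mathbb E\big[\mathbb P(\tilde Y=-1\mid X\in\hat S)\big]-e_+\ge N^{-\beta/d-o(1)},$$
where the inner probability is over a fresh example.

Part (a) covers every formula for the gap that is Lipschitz near $\tau^0$ and correct at $\tau^0$. Even with $\tau_N$ known exactly, such a formula misses at least half of a gap of order $N^{-\beta/d}$. This includes the agreement difference of [1] and the binary solution of the consensus equations of [2], which is given by (2). Part (b) bounds from below the bias of held-out label frequencies on a learned anchor set, the estimator of [8, Theorem 1].

For $\beta=1$ and $d\ge3$, Pair+ improves the worst-case error from about $N^{-1/d}$ to $N^{-2/(d+2)}$.

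## 5 One round of flipping balances the noise rates

Let $\hat e\in[0,\frac12]^2$ be computed from an independent sample, and put $\hat b=\hat e_--\hat e_+$ and $\hat\rho=1-\hat e_+-\hat e_-$. Write $R(g)=\mathbb P(g(X)\ne Y)$. Parts (a) and (c) below are conditional on the estimates.

**Theorem 7.**

(a) Flip each label equal to $\mathrm{sgn}(\hat b)$ with probability $|\hat b|/(1+|\hat b|)$. The new noise rates differ by at most $2\|\hat e-e\|_\infty$. If $\hat g$ minimizes the 0-1 error on $N$ flipped examples over a class $\mathcal F$ of VC dimension $V\ge1$, then with probability at least $1-\delta$,
$$R(\hat g)-\inf_{\mathcal F}R\le C\sqrt{\frac{V+\log(1/\delta)}{n}}+\frac{2\|\hat e-e\|_\infty}{\rho}.$$
On the event of Theorem 4(a), the last term is $O(\psi(n))$.

(b) In the setting of Theorem 5, suppose $n^{-1/2}$ is not the largest of the three summands in (1). Let $\mathcal F$ consist of the two constant classifiers. Every learner with output in $\mathcal F$ has excess risk at least $c\psi(n)$, with probability at least $1/3$, on some admissible problem.

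(c) Suppose each protected group $z$ has its own rates $e_z$, with estimates satisfying $\hat\rho_z>0$. Put $\theta=\min_z\hat\rho_z/(1+|\hat b_z|)$. In group $z$, replace $\tilde Y$ by a random sign with mean $\theta(\tilde Y-\hat b_z)/\hat\rho_z$. Every resulting noise rate is within $\max_z\|\hat e_z-e_z\|_\infty$ of $(1-\theta)/2$.

Part (c) approximately supplies the equal noise rates on which the fairness guarantee of [1] is premised.

**Extension to multi-class.** Let $Y\in\{1,\dots,K\}$, and keep Definition 1 with $\pi<1/K$. Let $T_{kl}=\mathbb P(\tilde Y=l\mid Y=k)$. For a fixed $s\in(0,\frac14]$, assume that $T$ has smallest singular value at least $s$ and that $T_{kk}\ge T_{kl}+s$ for $l\ne k$.

**Theorem 8.** Given the model parameters, there is an estimator with $\max_{k,l}|\hat T_{kl}-T_{kl}|\le C\psi(N)$ with probability at least $0.9$. For $r\le r_0$, every estimator has error at least $c\psi(N)$ with probability at least $1/3$ on some admissible problem. Here $c,C,r_0$ also depend on $K$ and $s$.

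## 6 Concluding Remarks

Finding the noisier class does not require clean neighborhoods throughout the data. A small collection of very close pairs, each with a loosely related third instance, is enough, and no procedure has a better worst-case rate.

Our results have limits. The constants can grow exponentially with $d$, and we have not optimized their dependence on class imbalance or on $K$. We do not know whether the $\log\log N$ cost of adaptation is necessary. The comparisons with earlier methods are worst-case statements, and we report no experiments.

## A Omitted Proofs

### A.1 Proof for Theorem 3

We have $1\{\tilde Y_1=\tilde Y_2=\pm1\}=\frac14\big(1\pm(\tilde Y_1+\tilde Y_2)+\tilde Y_1\tilde Y_2\big)$ and $1\{\tilde Y_3=\pm1\}=\frac12(1\pm\tilde Y_3)$. Hence
$$A:=4(\mathrm{PC}-\mathrm{NC})=\mathrm{Cov}(\tilde Y_1\tilde Y_2,\tilde Y_3),\qquad B:=4(\mathrm{PC}+\mathrm{NC})=\mathrm{Cov}(\tilde Y_1+\tilde Y_2,\tilde Y_3).$$
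Put $W_i=\tilde Y_i-b$. By bilinearity,
$$B=\mathrm{Cov}(W_1+W_2,W_3),\qquad A-bB=\mathrm{Cov}(W_1W_2,W_3).\tag{3}$$
These identities hold for any law of the noisy labels, including an empirical one.

Under the noise model, the $W_i$ are independent given the true labels, with means $\rho Y_i$. Thus $\mathbb E\prod_{i\in S}W_i=\rho^{|S|}\mathbb E\prod_{i\in S}Y_i$ for every $S\subseteq\{1,2,3\}$. All claims follow. ∎

### A.2 Proof for Theorem 4

For a design $u=(h,H)$, put $L=h^{-d}$, $M=H^{-d}$ and
$$\sigma_u(n)=\Big(\frac1n+\frac L{n^2}+\frac{LM}{n^3}\Big)^{1/2}.$$
Let $w(x_1,x_2,x_3)$ be $LM$ times the indicator of the condition in Step 1. For three independent examples, let $Z=\mathbb Ew$, and let $\nu$ be their law reweighted by $w/Z$. Since $w$ depends only on the features, Theorem 3 applies to $\nu$. From now on $A$ and $B$ refer to $\nu$, and $\hat A,\hat B$ are their empirical versions. Dyadic cubes are nested, so $\nu$ is symmetric in the first two examples. Put $p=\pi^3/\Lambda^2$ and $\gamma=p^2$.

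**Lemma 9.**

(i) We have $1\le Z\le\Lambda^2$, and $\nu(Y_1=Y_2=Y_3=y)\ge p$ for each class $y$.

(ii) We have $\nu(Y_1\ne Y_2)\le2^d\Lambda^2\alpha(h)$ and $\nu(Y_1\ne Y_3)\le2^d\Lambda^2\alpha(H)$.

(iii) Let $N\ge3$ and $t\in(0,1]$. Suppose $|\mathbb E[f_i(\tilde Y)\mid X]|\le1$ and $\mathbb E[f_i(\tilde Y)^2\mid X]\le2/t^2$ for $i=1,2,3$. Let $U$ be the average of $F=w\prod_if_i(\tilde Y_i)$ over all ordered triples of distinct sample points. Then $\mathrm{Var}\,U\le C\Lambda^4\sigma_u(Nt^2)^2$, with $C$ absolute.

*Proof.* (i) Fine and coarse cubes have mass at most $\Lambda/L$ and $\Lambda/M$, so $Z\le\Lambda^2$. Take any measure that gives mass $m_j$ to fine cube $j$ and $m_Q$ to coarse cube $Q$. Each $Q$ contains $L/M$ fine cubes. Cauchy–Schwarz and then Jensen's inequality give
$$LM\sum_Qm_Q\sum_{j\subseteq Q}m_j^2\ \ge\ M^2\sum_Qm_Q^3\ \ge\ \Big(\sum_Qm_Q\Big)^3 .$$
Applied to the law of $X$, this gives $Z\ge1$. Applied to $\mathbb P(X\in\cdot\,,Y=y)$, it gives the last claim.

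(ii) Integrating out $X_3$ and using $Z\ge1$,
$$\nu(Y_1\ne Y_2)\le\Lambda L\,\mathbb P(Y_1\ne Y_2,\ \|X_1-X_2\|_\infty\le h)\le\Lambda L\cdot\alpha(h)\Lambda(2h)^d.$$
Integrating out $X_2$ instead gives the second bound.

(iii) For nonempty $S\subseteq\{1,2,3\}$, let $w_S$ and $F_S$ be the conditional expectations of $w$ and $F$ given the observations in positions $S$. Then $|F_S|\le w_S\prod_{i\in S}|f_i|$, so
$$\mathbb EF_S^2\le(2/t^2)^{|S|}\,Z\,\|w_S\|_\infty .$$
The mass bounds show that $\|w_S\|_\infty$ is at most $\Lambda^2$, $\Lambda L$ and $LM$ for $|S|=1,2,3$ respectively.

Disjoint triples are independent. There are $O(N^{6-\ell})$ pairs of triples sharing $\ell\ge1$ points. By Cauchy–Schwarz, each such pair has covariance at most $\max_{|S|=\ell}\mathbb EF_S^2$. Summing over $\ell$ proves the claim. ∎

**Lemma 10.** There are $c_0\in(0,\frac12]$ and $C_0$, depending only on $(d,\Lambda,\pi)$, with the following property. Let $t\in[\rho,1]$ and $\sigma:=\sigma_u(Nt^2)\le c_0$. With probability at least $0.9$, both statements below hold.

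(i) $|\hat B-B|\le\gamma^2t^2/2$.

(ii) If $t=\rho$ and $B\ge\gamma^2\rho^2$, then $\|\hat e-e\|_\infty\le C_0\rho(\alpha(h)+\sigma)$.

*Proof.* The hypothesis forces $N\ge4$. Put $V_i=(\tilde Y_i-b)/t$. Both this function and the constant $1$ satisfy the conditions of Lemma 9(iii).

For $S\subseteq\{1,2,3\}$, let $U_S$ be the statistic with kernel $w\prod_{i\in S}V_i$. Its mean is $Zm_S$, where $m_S=\mathbb E_\nu\prod_{i\in S}V_i\in[-1,1]$. By Chebyshev's inequality, all eight statistics are within $C\sigma$ of their means with probability at least $0.9$. Since $Z\ge1$, for small $c_0$ the empirical moments $\hat m_S=U_S/U_\emptyset$ then satisfy $|\hat m_S-m_S|\lesssim\sigma$. By (3),
$$|\hat B-B|\lesssim t^2\sigma,\qquad|(\hat A-b\hat B)-(A-bB)|\lesssim t^3\sigma .$$
Decreasing $c_0$ gives (i).

In case (ii), $\hat B\ge\gamma^2\rho^2/2$. Theorem 3 and Lemma 9(ii) give
$$|A-bB|\le4\rho^3\nu(Y_1\ne Y_2)\lesssim\rho^3\alpha(h).$$
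So $\xi=(\hat b-b)/\rho=(\hat A-b\hat B)/(\rho\hat B)$ satisfies $|\xi|\lesssim\alpha(h)+\sigma\le 2$. Before truncation,
$$\hat\rho^2/\rho^2=\hat m_{\{1,2\}}-\xi(\hat m_{\{1\}}+\hat m_{\{2\}})+\xi^2=1+O(\alpha(h)+\sigma),$$
because $m_{\{1,2\}}=1-2\nu(Y_1\ne Y_2)$. Finally, $|\sqrt{\max\{x,0\}}-1|\le|x-1|$ for all $x$, and the clipping in Step 3 cannot increase the error. ∎

**Lemma 11.** There is $c_1\in(0,1)$ such that, for any $n'>0$ with $\psi(n')\le c_1$, some design $u^*$ depending only on $n'$ and the model parameters satisfies
$$\bar\alpha(h)+\sigma_{u^*}(n')\lesssim\psi(n'),\qquad\sigma_{u^*}(\gamma n')\le c_0,\qquad\nu(Y_1\ne Y_3)\le p/2,\qquad B\ge6\gamma\rho^2 .$$

*Proof.* Evaluate $J$ at $n'$, so that $J>1$. Take the largest dyadic $H$ with $2^d\Lambda^2(H/r)^\beta\le p/4$. Then $H\asymp r$ and $H\le r$. Take the largest dyadic $h\le HJ^{-1/(2\beta+d)}$. Then $(h/r)^\beta\le J^{-\beta/(2\beta+d)}$, and
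$$\frac L{n'^2}+\frac{LM}{n'^3}\lesssim J^{\frac d{2\beta+d}}\Big(\frac1{n'^2r^d}+\frac1{n'^3r^{2d}}\Big)\le2J^{-\frac{2\beta}{2\beta+d}}.$$
This proves the first claim. For small $c_1$, the second follows from $\sigma_u(\gamma n')\le\gamma^{-3/2}\sigma_u(n')$. The third follows from Lemma 9(ii) and $\alpha_0\le c_1$.

Write $\nu_{yy'}=\nu(Y_1=y,Y_3=y')$. Then
$$\mathrm{Cov}_\nu(Y_1,Y_3)=4(\nu_{++}\nu_{--}-\nu_{+-}\nu_{-+})\ge4p^2-p^2/4\ge3\gamma .$$
Symmetry and Theorem 3 give the fourth claim. ∎

**Proof of part (a).** Put $n'=N\rho_0^2/4\in[n/4,n]$. If $\psi(n')\le c_1$, run Pair+ with $u^*$ and apply Lemma 10 with $t=\rho$. Otherwise return $\hat e_\pm=\frac12$, whose error is less than $\rho$. In both cases the error is $O(\rho\psi(n'))=O(\rho\psi(n))$. ∎

**Proof of part (b).** Form $\lambda$ disjoint folds of size $N_0=\lfloor N/\lambda\rfloor$. If $N_0=0$, return $\hat e_\pm=\frac12$. Otherwise define $t_u$ by $\sigma_u(N_0t_u^2)=c_0$, and consider only designs with $t_u\le1$. These have $L\le N^2$, so there are at most $(1+2\log_2N)^2$ of them. Let $\hat B_u$ and $\hat e_u$ be coordinatewise medians over the folds. The estimator is as follows.

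1. Call $u$ *visible* if $\hat B_u>3t_u^2$. If no design is visible, return $\hat e_\pm=\frac12$. Otherwise let $\hat t^2$ be the maximum of $\hat B_u/3$ over visible designs.
2. *Retain* the visible designs with $\hat B_u\ge2\gamma\hat t^2$. This set contains the maximizer.
3. For retained $u$, put $s_u=C_0\hat t\,\sigma_u(N_0\hat t^2)$ and
$$D_u=\max_{v\text{ retained},\ h_v\le h_u}\big(\|\hat e_u-\hat e_v\|_\infty-s_u-s_v\big)_+ .$$
4. Let $\hat u$ minimize $D_u+s_u$. Return $\hat e_{\hat u}$ clipped to $[\frac12-\hat t/\sqrt\gamma,\ \frac12]$.

Apply Lemma 10 to each fold with $t=\max\{\rho,t_u\}$. By Hoeffding's inequality, its conclusions fail for the medians with probability at most $e^{-0.32\lambda}$. They therefore hold for all designs simultaneously with probability at least $1-\delta$. We work on this event.

Theorem 3 gives $B_u\le2\rho^2$, so $\hat B_u\le3\max\{\rho,t_u\}^2$. Hence every visible design has $t_u<\rho$, and $\hat t\le\rho$. The output is thus always within $\rho/\sqrt\gamma$ of $e$. This settles the case $\psi(n')>c_1$, where now $n'=N_0\rho^2$.

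Otherwise take $u^*$ from Lemma 11. It has $t_{u^*}^2\le\gamma\rho^2$ and $\hat B_{u^*}\ge5\gamma\rho^2$. So it is visible and retained, and $\gamma\rho^2\le\hat t^2\le\rho^2$. In particular, the clipping interval contains $e_\pm$. Every retained design has
$$B_u\ge2\gamma^2\rho^2-\gamma^2\rho^2/2\ge\gamma^2\rho^2.$$
The formula for $\sigma_u$ gives
$$C_0\rho\,\sigma_u(n')\le s_u\le\gamma^{-1}C_0\rho\,\sigma_u(n').$$
By Lemma 10(ii), $\|\hat e_u-e\|_\infty\le C_0\rho\bar\alpha(h_u)+s_u$ for every retained $u$. As $\bar\alpha$ is increasing, $D_u\le2C_0\rho\bar\alpha(h_u)$. Whichever of $h_{\hat u}$ and $h_{u^*}$ is smaller,
$$\|\hat e_{\hat u}-\hat e_{u^*}\|_\infty\le D_{\hat u}+s_{\hat u}+D_{u^*}+s_{u^*}\le2(D_{u^*}+s_{u^*})\lesssim\rho\,\psi(n').$$
The triangle inequality completes the proof. ∎

### A.3 Proof for Theorem 5

We hide small regions of the negative class inside the positive class, where they imitate label noise.

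**Features.** Put $\kappa=\Lambda^{-1/(2d)}<1$, and assume $r\le(1-\kappa)/2$. Let $m$ be the largest even integer at most $(1-\kappa)/r$, and put $M=m^d\asymp r^{-d}$.

Divide $[0,1]^d$ into $M$ equal cubes and shrink each about its center by the factor $\kappa$. Call the results *blocks*. For an integer $k\ge1$, divide each block into $k^d$ equal cubes and shrink again, obtaining $L=Mk^d$ *atoms*. Let $X$ be uniform on the atoms, so its density there is $\Lambda$. Distinct blocks are at least $r$ apart in the sup norm, and distinct atoms at least $\kappa r/k$.

Group the blocks into fixed pairs. In each pair, one block will have sign $+1$ and the other sign $-1$. Let $I$ be the probability that $Y$ differs from the sign of the block containing $X$.

For $t\le1$, dividing the cube into $\lceil1/t\rceil^d$ cells and using Cauchy–Schwarz gives $\mathbb P(\|X-X'\|_\infty\le t)\ge(t/2)^d$. For $t<r$, two points within distance $t$ lie in one block. With $c_2=\min\{1/(2\cdot4^d\Lambda),\ \frac12-\pi\}$, we get
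$$\alpha(t)\le\frac{2I\Lambda(2t)^d}{(t/2)^d}\le\frac I{c_2}\qquad(t<r).\tag{4}$$
For $t\ge r$ the clusterability condition is automatic. If $I\le c_2$, both classes have probability at least $\pi$.

Below, $b=\pm\rho q$ with $q\le\frac12$. The conditional means of $\tilde Y$ are then at most $\bar\mu=3\rho/2\le\frac34$ in absolute value. We distinguish cases by the largest summand in (1). In each case $q\asymp\psi(n)$.

**Case 1: $n^{-1/2}$ is largest.** Take $k=1$, fix the block signs, and let $Y$ be the block sign. Put $q=\min\{1,n^{-1/2}\}/25$. The two values of $b$ give a Kullback–Leibler divergence of at most $(2\rho q)^2/(1-\bar\mu^2)\le10\rho^2q^2$ per example. By Pinsker's inequality, the samples are within total variation $\sqrt{5nq^2}\le0.1$. So one of the two error probabilities is at least $0.45$.

**Case 2: $\alpha_0$ is largest.** Take $k=1$, fix the block signs, and put $q=c_2\alpha_0$. In the first problem $b=\rho q$, and $Y$ is the block sign except that $Y=-1$ with probability $q$ at each point of a positive block. In the second problem $b=-\rho q$, and instead $Y=+1$ with probability $q$ at each point of a negative block.

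Both problems are admissible by (4). In both, $\mathbb E[\tilde Y\mid X]$ is $\rho(1-q)$ times the block sign. They are therefore indistinguishable.

**Case 3: $J^{-\beta/(2\beta+d)}$ is largest.** Put
$$k=\lceil J^{1/(2\beta+d)}\rceil,\qquad q=c_3k^{-\beta},$$
with $c_3\le c_2\kappa^\beta$ to be chosen.

We first check that $n\lesssim L$. This is clear if $nr^d\le1$. Otherwise $J=n^2r^d$, and the case assumption says $J^{2\beta/(2\beta+d)}\le n$. Thus $k^d\ge J/n=nr^d$, as required. Since also $L\ge M$,
$$qL\gtrsim c_3\min\{1,n^{-1/2}\}\max\{M,n\}\ge c_3\sqrt M .\tag{5}$$

*The priors.* Under $\Pi_+$, an independent fair coin chooses the positive block of each pair. Each atom of a positive block independently becomes an *island* with probability $q$. We set $Y=-1$ on islands and negative blocks, $Y=+1$ elsewhere, and $b=\rho q$. The prior $\Pi_-$ negates all true and noisy labels, so it has $b=-\rho q$.

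The island mass $I$ has mean $q/2$ and variance at most $q/(2L)$. Hence
$$\mathbb P\big(I\notin[q/4,3q/4]\big)\le8/(qL).\tag{6}$$
When $I$ is in this interval, the problem is admissible. Indeed, $\alpha(t)=0$ for $t<\kappa r/k$, and (4) gives $\alpha(t)\le(\kappa/k)^\beta\le(t/r)^\beta$ for $\kappa r/k\le t<r$.

Give the procedure a Poisson number of examples with mean $200N$. Under either prior, the data in different pairs of blocks are then independent. Let $P$ and $\bar P$ be the laws of the data in one pair under $\Pi_+$ and $\Pi_-$.

We use the squared Hellinger distance $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex, subadditive over products, and satisfies $\mathrm{TV}^2\le\mathsf H^2\le\chi^2$.

Put $a=\rho(1-q)$. Under $\Pi_+$, the mean noisy label on an atom is $\mu=aS+\zeta$, where $S$ is the block sign. On negative blocks $\zeta=0$. On positive blocks, $\zeta=-2\rho(1-q)$ with probability $q$, and $\zeta=2\rho q$ otherwise. Given the coin, these variables are independent across atoms, with
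$$\mathbb E\zeta=0,\qquad|\zeta|\le2\rho,\qquad\mathbb E|\zeta|\le4\rho q,\qquad\mathbb E\zeta^2\le4\rho^2q .$$

*First bound: close pairs are needed.* Let $Q$ be the law obtained by setting every $\zeta$ to zero. Because the coin is fair, $Q$ is invariant under negating the labels. So $\mathsf H(P,\bar P)\le2\mathsf H(P,Q)$.

Fix the coin and an atom of the positive block. Given $j$ points in the atom, its $\chi^2$ divergence from the model with $\zeta=0$ is
$$\mathbb E\Big(1+\frac{\zeta\zeta'}{1-a^2}\Big)^j-1,$$
where $\zeta'$ is an independent copy of $\zeta$. Averaging over $j\sim\mathrm{Poisson}(200N/L)$ gives
$$\mathbb E\exp\Big(\frac{200N\zeta\zeta'}{L(1-a^2)}\Big)-1\lesssim\frac{N^2}{L^2}(\mathbb E\zeta^2)^2\lesssim\frac{q^2n^2}{L^2}.$$
Here the exponent has mean zero and is bounded by $O(n/L)=O(1)$. Convexity and subadditivity yield
$$\mathsf H^2(P,\bar P)\lesssim\frac{q^2}{k^d}\Big(\frac nM\Big)^2 .\tag{7}$$

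*Second bound: a third instance is needed.* Suppose $n\le M$. Condition on the locations of the $j$ points in the pair of blocks. Relative to the uniform law on $\{\pm1\}^j$, their labels have density
$$f(y)=\mathbb E\prod_i(1+\mu_iy_i)=\sum_{G\subseteq[j]}f_G\prod_{i\in G}y_i,\qquad f_G=\mathbb E\prod_{i\in G}\mu_i,$$
under $P$, and density $f(-y)$ under $\bar P$.

Put $v=(1-\bar\mu^2)^{-1/2}=1+O(\rho^2)$. The arithmetic–geometric mean inequality gives
$$f(y)+f(-y)\ge2\,\mathbb E\prod_i(1-\mu_i^2)^{1/2}\ge2v^{-j}.$$
Now use $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/(x+x')$ and Parseval's identity. The conditional squared Hellinger distance is at most
$$2v^j\sum_{|G|\text{ odd}}f_G^2 .$$

Let $|G|=\ell$ be odd. Reversing the coin reverses every block sign, so $\mathbb E\prod_{i\in G}aS_i=0$. If the points of $G$ lie in distinct atoms, then $f_G$ equals this expectation and vanishes. This covers $\ell=1$. Otherwise, telescoping the product gives
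$$|f_G|\le\mathbb E\Big|\prod_{i\in G}\mu_i-\prod_{i\in G}aS_i\Big|\le4\ell\rho q\,\bar\mu^{\ell-1}\le3\ell q\bar\mu^\ell .$$
The probability that two of $\ell$ given points share an atom is at most $\ell^2/k^d$.

Finally, $j$ is Poisson with mean $\omega=400N/M$, so $\mathbb E\big[v^j\binom j\ell\big]=e^{\omega(v-1)}(\omega v)^\ell/\ell!$. Both $\omega(v-1)$ and $\omega v\bar\mu^2$ are $O(n/M)=O(1)$. Therefore
$$\mathsf H^2(P,\bar P)\le\frac{18q^2}{k^d}e^{\omega(v-1)}\sum_{\ell\ge3}\frac{\ell^4(\omega v\bar\mu^2)^\ell}{\ell!}\lesssim\frac{q^2}{k^d}\Big(\frac nM\Big)^3 .\tag{8}$$

*Conclusion.* Sum (7) or (8) over the $M/2$ pairs. The squared Hellinger distance between the full samples is at most
$$C\frac{q^2}{k^d}\min\Big\{\frac{n^2}M,\frac{n^3}{M^2}\Big\}\lesssim\frac{c_3^2J}{k^{2\beta+d}}\le c_3^2 .$$
Choose $c_3$ so that the total variation is at most $0.1$. Then use (5) to choose $r_0$ so that (6) is at most $0.01$.

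Run the given procedure on the first $N$ examples, guessing arbitrarily if there are fewer. There are fewer with probability less than $0.01$. Under one of the priors the error probability is at least $0.45$. Discarding the two exceptional events leaves an admissible problem on which the procedure errs with probability at least $0.43$. ∎

**The classification claim in Section 4.1.** Take $q=0$ in Case 3. All the resulting problems are admissible. The label of a test point is determined by the coin of its pair. On $N$ examples, the two values of that coin have Kullback–Leibler divergence $O(N\rho^2/M)$. By Pinsker's inequality, every learner has average error at least $\frac12-C\sqrt{nr^d}$.

### A.4 Proof for Proposition 6

Use $\Pi_+$ with the coins fixed. For a large constant $D\ge1$, take
$$k=\lceil(DN/M)^{1/d}\rceil,\qquad q=c_2\kappa^\beta k^{-\beta},\qquad\rho=0.4/(1-q).$$
Then $a=0.4$ and $b=\rho q$. For large $N$ we have $DN\le L\le2^dDN$, and $q$ is of order $N^{-\beta/d}$. By (6), the problem is admissible except with probability $O(N^{\beta/d-1})$.

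(a) We use Stone's geometric lemma [17, Chapters 5 and 11]: when there are no distance ties, a point of $\mathbb R^d$ is among the two nearest neighbors of at most $C_d$ other sample points.

The expected number of sample points that share their atom with another is at most $N^2/L$. By the lemma, the selected triple has a repeated atom with probability $O(1/D)$. A ball of radius $r/2$ around any support point has mass bounded below independently of $N$. So the triple lies in one block except with exponentially small probability.

Now average over the islands. Three labels in distinct atoms of a block of sign $S$ are independent with mean $aS$. With a repeated atom, their law differs from this one by at most $6q$ in total variation, since both laws are within $3q$ of the law without islands. The block sign of the first point is uniform. Thus
$$\|\mathbb E\tau_N-\tau^0\|_\infty\le Cq/D+o(q).$$

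By Stone's lemma again, the triple meets a given atom with probability $O(1/L)$. Changing the status of one atom therefore changes $\tau_N$ by $O(1/L)$. By the Efron–Stein inequality, each entry of $\tau_N$ has variance $O(1/L)$. This is $o(q^2)$ because $\beta<d/2$.

Take $D$ large in terms of $\eta$. With probability tending to one, the problem is admissible and $\|\tau_N-\tau^0\|_\infty\le\eta b$.

(b) Take $D=1$. Since $L\ge N$, with probability tending to one no atom contains more than $j_0=3\log N/\log\log N$ sample points. Each noisy label value has probability in $[\frac18,\frac78]$, whether or not its atom is an island. So every atom has posterior probability at least $q7^{-j_0}$ of carrying the true label $-1$.

Averaging over $\hat S$, the sample and the prior gives
$$\mathbb E\,\mathbb P(Y=-1\mid X\in\hat S)\ge N^{-\beta/d-o(1)}.$$
Inadmissible problems contribute $O(N^{\beta/d-1})$, which is negligible because $\beta<d/2$. To finish, use
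$$\mathbb P(\tilde Y=-1\mid X\in\hat S)=e_++\rho\,\mathbb P(Y=-1\mid X\in\hat S).\qquad∎$$

### A.5 Proof for Theorem 7

(a) The flipped label $\hat Y$ satisfies $\mathbb E[\hat Y\mid\tilde Y]=(\tilde Y-\hat b)/(1+|\hat b|)$. Hence
$$\mathbb E[\hat Y\mid X,Y]=\frac{\rho Y+b-\hat b}{1+|\hat b|}.$$
Since $|b-\hat b|\le2\|\hat e-e\|_\infty$, this gives the claim about the new gap.

Put $R'(g)=\mathbb P(g(X)\ne\hat Y)=\frac12(1-\mathbb E[g(X)\hat Y])$. For any classifiers $g,g'$,
$$R(g)-R(g')=\frac{1+|\hat b|}\rho\big(R'(g)-R'(g')\big)+\frac{b-\hat b}{2\rho}\,\mathbb E[g(X)-g'(X)].$$
The last term is at most $|b-\hat b|/\rho$. The agnostic VC bound [18, Theorem 6.8] states that empirical risk minimization satisfies $R'(\hat g)-\inf_{\mathcal F}R'\le C\sqrt{(V+\log(1/\delta))/N}$ with probability at least $1-\delta$. Substituting proves (a).

(b) In Cases 2 and 3 of Appendix A.3, restricted in Case 3 to $I\in[q/4,3q/4]$, the mean $\mathbb EY$ has sign opposite to $b$, and $|\mathbb EY|=2I\ge q/2$. Choosing the better constant classifier is thus a guess of the sign of $b$. A wrong choice costs $|\mathbb EY|\gtrsim\psi(n)$.

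(c) The prescribed mean lies in $[-1,1]$ by the choice of $\theta$. In group $z$,
$$\mathbb E[\hat Y\mid Y]-\theta Y=\frac\theta{\hat\rho_z}\big((\rho_z-\hat\rho_z)Y+b_z-\hat b_z\big).$$
Since $\theta\le\hat\rho_z$, the absolute value is at most $2\|\hat e_z-e_z\|_\infty$. The noise rate of class $Y$ differs from $(1-\theta)/2$ by half of this absolute value. ∎

### A.6 Proof for Theorem 8

**Upper bound.** We may assume that $\psi=\psi(N)$ is below a small constant. Lemma 9 and the first three claims of Lemma 11 hold for any number of classes. Use $u^*$ with $n'=N$.

The matrix $\Gamma_{kl}=\nu(Y_1=k,Y_3=l)$ has diagonal entries at least $p$, and its off-diagonal entries sum to at most $p/2$. So $G=\Gamma T$ has smallest singular value at least $sp/2$. Write $T_k$ and $G_k$ for rows. Replacing $Y_2$ by $Y_1$ shows that the law of the three noisy labels under $\nu$ is entrywise within $\nu(Y_1\ne Y_2)=O(\psi)$ of
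$$\Phi(T,G)=\sum_kT_k\otimes T_k\otimes G_k .$$
Apply Lemma 9(iii) to indicators with $t=1$, and use Chebyshev's inequality. With probability at least $0.9$, the empirical table of the triples is also within $O(\psi)$ of $\Phi(T,G)$.

Choose $(\hat T,\hat G)$ to minimize the largest entrywise distance from $\Phi(\hat T,\hat G)$ to that table. Here $\hat T$ ranges over stochastic matrices satisfying the assumptions on $T$, and $\hat G$ over $[0,1]^{K\times K}$. Then $\Phi(\hat T,\hat G)=\Phi(T,G)+O(\psi)$.

Fix $k$. Contract the third factor with the vector $z$ satisfying $G_l\cdot z=1\{l=k\}$, whose norm is at most $2/(sp)$. This gives
$$T_k\otimes T_k=\sum_l(\hat G_l\cdot z)\,\hat T_l\otimes\hat T_l+O(\psi).$$
Write $T_k=\sum_lx_l\hat T_l$. The row sums give $\sum_lx_l=1$. Change to the basis $(\hat T_l)$, using $\|\hat T^{-1}\|\le1/s$. The off-diagonal entries then give $|x_lx_{l'}|\lesssim\psi$ for $l\ne l'$.

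Some $|x_l|$ is at least $1/K$. All other coordinates are therefore $O(\psi)$, and $T_k=\hat T_l+O(\psi)$. The largest entries of these two rows are in positions $k$ and $l$, each by a margin of $s$. For small $\psi$, this forces $l=k$.

**Lower bound.** In Appendix A.3, take $m$ to be the largest multiple of $2K$ at most $(1-\kappa)/r$, and replace $\frac12-\pi$ by $\frac1K-\pi$ in $c_2$. Give each of the classes $3,\dots,K$ a fixed set of $M/K$ blocks with noiseless labels. Run the three cases with $\rho=\frac12$ on the remaining $2M/K$ blocks.

The nontrivial $2\times2$ block of $T$ has determinant $\frac12$, operator norm at most $\sqrt2$, and diagonal margins $\rho\pm b\ge\frac14$. So $T$ satisfies the assumptions. The fixed blocks have the same law under both hypotheses, and all other estimates change only by factors depending on $K$. The two transition matrices differ in an entry by $\rho q\asymp\psi(N)$, so an estimator with error less than half of this would distinguish them. ∎
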